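# A Short Proof of Exponential Bounds for MCMC Stopping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kontoyiannis, Lastras-Montaño and Meyn gave an explicit exponential bound for geometrically ergodic Markov chains with Lyapunov function $V$, and for functions $F$ whose square is dominated by $V$. It controls the probability that the sample average of $F$ overshoots its steady-state mean while the sample average of $V-PV$ is small. Their argument passes through relative entropy, Pinsker's inequality and a linear program over probability measures. We prove the bound, with no loss in the constants, by writing down one bounded function and applying Hoeffding's lemma. The proof removes their constraint on the final state of the chain, and the bound at time $N$ turns out to cover all times $n\ge N$ simultaneously. We also recover their bound for bounded functions of Doeblin chains.

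## I. INTRODUCTION

Markov chain Monte Carlo (MCMC) estimates an integral $\pi(F)=\int F\,d\pi$ by running a Markov chain $\{\Phi_i\}$ whose transition kernel $P$ leaves $\pi$ invariant, and reporting

$$\Gamma_n(F):=\frac1n\sum_{i=0}^{n-1}F(\Phi_i).$$

When $F$ is unbounded, the probability of a given error need not decay exponentially in $n$, even for a geometrically ergodic chain. Kontoyiannis, Lastras-Montaño and Meyn [10] proposed a remedy. Take a Lyapunov function $V$ that dominates $F^2$, form the *shadow function* $\mathcal D=V-PV$, and accept the estimate only when $\Gamma_n(\mathcal D)$ is small. Their main result [10, Theorem 3.1] is an explicit exponential bound on

$$\mathsf P_x\{\Gamma_n(F)-\pi(F)\ge\epsilon,\ |\Gamma_n(\mathcal D)|\le u,\ \Phi_{n-1}\in B\}.\tag{1}$$

It is restated as Corollary 3.2 below. See also their earlier paper [9].

The argument in [10] writes the negative logarithm of (1) as a relative entropy on path space. The chain rule and two uses of convexity reduce this to a relative entropy between bivariate measures. Pinsker's inequality and a further relaxation then lead to a linear program, which is to be estimated by duality. That last estimate [10, Proposition 3.2] is stated there without proof. We know of no other derivation of the bound.

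The proof given here uses no entropy, linear programming or duality. We construct a *bounded* function $h$ such that $\Gamma_n(h-Ph)\ge\epsilon/2$ on every sample path in (1). Up to two boundary terms, $n\Gamma_n(h-Ph)$ is a martingale with bounded increments, so Hoeffding's lemma finishes the argument.

The martingale step, in Section II, is not new. It is the method of Hoeffding [3] and Azuma [1], as applied to Doeblin chains by Glynn and Ormoneit [2]; see also [5]. Our contribution is the construction of $h$ in Section III, which borrows three ideas. Kontoyiannis and Meyn [11] observed, for independent samples, that a multiple of the monitored function can absorb the tail of $F$. Resolvents are a classical source of approximate solutions to Poisson's equation [8]. Our choice of the resolvent parameter follows the balancing familiar from the Kallman–Rota inequality [7].

Among related results, Wintenberger [13] obtains self-normalized inequalities for unbounded functions by coupling and transport arguments, under a one-step minorization condition and with different constants. Kachaiev's recent short proof [6] concerns bounded functions of chains with an $L^2$ spectral gap.

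## II. A MARTINGALE BOUND AND DOEBLIN CHAINS

The chain takes values in a measurable space $(\mathsf X,\mathcal B)$, and $\mathsf P_x$ is its law when $\Phi_0=x$. All functions are measurable, and all bounds hold for every $x\in\mathsf X$. Our exponents have the form

$$\Lambda_n(L):=\frac{[nL-2]_+^2}{2(n-1)},\qquad n\ge2,\ L\ge0,$$

where $[s]_+=\max\{s,0\}$. This is nondecreasing in $L$, and

$$\Lambda_n(L)\ \ge\ \frac{n-1}{2}\Big[L-\frac{2}{n-1}\Big]_+^2.\tag{2}$$

### A. A Bound for Arbitrary Chains

We use Hoeffding's lemma [3] in the following form: if $|Y|\le1$, then $\mathsf E\,e^{\lambda(Y-\mathsf EY)}\le e^{\lambda^2/2}$ for all real $\lambda$.

**Lemma 2.1:** For any Markov chain, any $t,H>0$, any function $h$ with $|h|\le H$, and any $n\ge2$,

$$\log\mathsf P_x\{\Gamma_n(h-Ph)\ge t\}\le-\Lambda_n(t/H).$$

PROOF. By scaling, assume $H=1$. Put $M_n=\sum_{i=1}^{n-1}[h(\Phi_i)-Ph(\Phi_{i-1})]$, so that

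$$n\Gamma_n(h-Ph)=M_n+h(\Phi_0)-Ph(\Phi_{n-1})\le M_n+2.\tag{3}$$

Apply Hoeffding's lemma to $h(\Phi_i)$ conditionally on the past. It shows that, for each fixed $\lambda$,

$$W_k:=\exp\{\lambda M_k-(k-1)\lambda^2/2\},\qquad k\ge1,\tag{4}$$

is a supermartingale with $W_1=1$. Choose $\lambda=[nt-2]_+/(n-1)$. By (3), the event in question implies $\log W_n\ge\Lambda_n(t)$, and Markov's inequality gives the result. $\square$

### B. Doeblin Chains

For a bounded function of a Doeblin chain, $h$ can be an exact solution of Poisson's equation, as in [2]. We include this case to cover both explicit bounds of [10]; it is not used in Section III. Write $\widetilde F=F-\pi(F)$ and $\|F\|_{\rm sp}=\inf_{a\in\mathbb R}\|F-a\|_\infty=\frac12(\sup F-\inf F)$.

**Theorem 2.2:** Suppose that $P^{n_0}(y,\cdot)\ge a_0\varrho$ for all $y$, where $n_0\ge1$, $a_0>0$ and $\varrho$ is a probability measure. Let $\pi$ be the stationary distribution. For bounded nonconstant $F$, $\epsilon>0$ and $n\ge2$,

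$$\log\mathsf P_x\{\Gamma_n(F)\ge\pi(F)+\epsilon\}\le-\Lambda_n\Big(\frac{a_0\,\epsilon}{n_0\|F\|_{\rm sp}}\Big).$$

By (2), this implies [10, Theorem 2.4], with the term $4/(n-1)$ there improved to $2/(n-1)$. For constant $F$ the event is empty.

PROOF. A nonnegative kernel of constant total mass $s$ multiplies $\|\cdot\|_{\rm sp}$ by at most $s$. Apply this to $P$ and to $P^{n_0}(y,\cdot)-a_0\varrho$. Since $\|\cdot\|_{\rm sp}$ ignores additive constants,

$$\|P^k\widetilde F\|_{\rm sp}\le(1-a_0)^{\lfloor k/n_0\rfloor}\|F\|_{\rm sp}.$$

As $\pi(P^k\widetilde F)=0$, we also have $\|P^k\widetilde F\|_\infty\le2\|P^k\widetilde F\|_{\rm sp}$. Hence $\sum_{k\ge0}P^k\widetilde F$ converges uniformly. Subtracting a constant from the sum gives a function $h$ with $h-Ph=\widetilde F$ and $|h|\le n_0\|F\|_{\rm sp}/a_0$. Now apply Lemma 2.1. $\square$

## III. GEOMETRICALLY ERGODIC CHAINS AND STOPPING RULES

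Section III-A states the main bound and checks that it contains the theorem of [10]. Section III-B proves it, and Section III-C extends it to random sampling times.

### A. The Main Bound

**Theorem 3.1:** Let $V:\mathsf X\to[1,\infty)$ and $\delta,b>0$ be such that $\mathcal D:=V-PV$ satisfies the drift condition

$$\delta V\le\mathcal D+b.\tag{5}$$

Let the functions $f,g$ and the constants $c,\xi>0$ satisfy

$$g-Pg=f,\qquad|f|\le c\sqrt V,\qquad|g|\le c\,\xi\sqrt V.\tag{6}$$

Then, for all $\epsilon>0$, $u\ge0$ and $n\ge2$,

$$\log\mathsf P_x\{\Gamma_n(f)\ge\epsilon,\ \Gamma_n(\mathcal D)\le u\}\le-\Lambda_n(L),\qquad L:=\frac{\delta\,\epsilon^2}{8\,\xi\,c^2\,(u+b)}.$$

In [10] the chain is *geometrically ergodic*: it is $\psi$-irreducible and aperiodic, and $PV-V\le-\delta V+b\,\mathbb I_S$ for a small set $S$. For a weight $U\ge1$, let $\|F\|_U=\sup_y|F(y)|/U(y)$, and use the same symbol for the induced operator norm. The constant $\xi$ of [10] is

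$$\xi=\|Z[I-1\otimes\pi]\|_{\sqrt V},\tag{7}$$

where $[1\otimes\pi]F\equiv\pi(F)$ and $Z=[I-P+1\otimes\pi]^{-1}$ is the fundamental kernel. Thus $Z[I-1\otimes\pi]F=\sum_{k\ge0}P^k\widetilde F$. For such chains, $\pi(V)<\infty$ and $\|P^k-1\otimes\pi\|_{\sqrt V}\to0$ geometrically [12, Lemma 15.2.9 and Theorem 16.0.1]. These standard facts are needed only so that the quantities in the following statement are well defined.

**Corollary 3.2** ([10, Theorem 3.1])**:** Suppose that the chain is geometrically ergodic and $\|F^2\|_V<\infty$. Let $\xi$ be as in (7), and write $\widetilde F^{\,2}=(F-\pi(F))^2$. For $B\in\mathcal B$, $\epsilon,u>0$ and $n\ge4b/\delta$, the logarithm of (1) is at most

$$-\frac{n-1}{2}\left[\frac18\,\frac{\delta}{\xi}\,\frac1{\|\widetilde F^{\,2}\|_V}\,\frac{[\epsilon_n]_+^2}{u_n+b}-\frac2{n-1}\right]_+^2,$$

where $\epsilon_n=\epsilon-\sup_B|F|/(n-1)$ and $u_n=u+\sup_B|\mathcal D|/(n-1)$.

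PROOF. Condition (5) holds because $\mathbb I_S\le1$. Integrating it against $\pi$ gives $\delta\le b$, so $n\ge4$. If $F$ is constant, the event is empty. Otherwise take

$$f=\widetilde F,\qquad g=Z[I-1\otimes\pi]f,\qquad c^2=\|\widetilde F^{\,2}\|_V>0.$$

Then (6) holds by the definition of $\xi$, and $\xi>0$ since $g\ne0$. The event in (1) is contained in the event of Theorem 3.1. Since $[\epsilon_n]_+\le\epsilon$ and $u_n\ge u$, the claim follows from (2). $\square$

### B. Construction of the Bounded Function

PROOF OF THEOREM 3.1. Dividing $f$, $g$ and $\epsilon$ by $c$, we may assume $c=1$. Set

$$K=\frac{u+b}{\delta},\qquad m=\frac{4K}{\epsilon},\qquad\text{so that}\quad L=\frac{\epsilon}{2\xi m}.$$

*Step 1: Rewrite Poisson's equation.* Let $R$ be the transition kernel that runs the chain for a geometric number of steps with mean $\xi$:

$$R=\sum_{k\ge0}\frac{\xi^k}{(1+\xi)^{k+1}}\,P^k.$$

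By (5), $P^kV\le V+kb$. The series therefore converges absolutely on every $\phi$ with $\|\phi\|_V<\infty$, and shifting its index gives

$$\phi-R\phi=\xi R(I-P)\phi=\xi(I-P)R\phi.\tag{8}$$

With $\phi=g$, this reads $g-Rg=\xi Rf$. So the function $w:=f+g/\xi$ has $Rw=g/\xi$, and hence

$$w-Rw=f,\qquad|w|\le2\sqrt V.\tag{9}$$

*Step 2: Truncate.* Let $\bar w=\max\{-m,\min\{w,m\}\}$, and define

$$h:=\xi R\bar w,\qquad\text{so that}\quad|h|\le\xi m.$$

Since $(|w|-2m)^2\ge0$, we have

$$|w-\bar w|=[\,|w|-m\,]_+\le\frac{w^2}{4m}\le\frac Vm.$$

By (8) and (9), it follows that

$$h-Ph=\bar w-R\bar w\ \ge\ f-\frac{V+RV}{m}.\tag{10}$$

*Step 3: Average.* Let $\mu$ be any probability measure with $\mu(\mathcal D)\le u$ and $\mu(f)\ge\epsilon$. By (5), $\mu(V)\le K$. Applying $\xi R$ to (5) and using (8) gives $\xi\delta RV\le V-RV+\xi b$. Since $b\le\delta K$,

$$\mu(RV)\le\frac{K+\xi b}{1+\xi\delta}\le K.$$

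Integrating (10), we obtain

$$\mu(h-Ph)\ge\epsilon-\frac{2K}{m}=\frac\epsilon2.\tag{11}$$

On the event of the theorem, this applies to the empirical measure $\mu=\Gamma_n$. Lemma 2.1, with $t=\epsilon/2$ and $H=\xi m$, completes the proof. $\square$

*Remarks.*

1) Step 1 is what preserves the constant. Truncating $g$ itself at level $H$ leaves an error of up to $\xi^2V/(4H)$, which leads to $\xi^2$ in the denominator of $L$. In (9) the solution is at most $2\sqrt V$, and the factor $\xi$ enters only once, in passing from $R$ back to $P$.

2) The estimate left unproved in [10] is a by-product. With $\|\cdot\|$ the $L^1$ norm on signed measures, (11) gives $\epsilon/2\le\xi m\|\mu-\mu P\|$. Thus $\|\mu-\mu P\|\ge L$ for every $\mu$ as in Step 3, which yields [10, Proposition 3.2].

### C. Random Sampling Times

A stopping rule selects its sampling time from the data, so a bound at a fixed time does not apply to it directly. This caveat is emphasized in [11]. Because $h$ does not depend on $n$, the standard maximal form of the martingale argument (see [4]) removes it at no cost.

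**Corollary 3.3:** Under the assumptions of Theorem 3.1, for all $\epsilon>0$, $u\ge0$ and $N\ge2$,

$$\log\mathsf P_x\{\text{for some }n\ge N:\ \Gamma_n(f)\ge\epsilon\text{ and }\Gamma_n(\mathcal D)\le u\}\le-\Lambda_N(L).$$

PROOF. Form the supermartingale (4) from the function $h/(\xi m)$, with $\lambda=[NL-2]_+/(N-1)$. Note that $0\le\lambda\le2L$. At any time $n\ge N$ at which both inequalities hold, (11) and (3) give $M_n\ge nL-2$, and so

$$\log W_n\ge\Lambda_N(L)+(n-N)\lambda(L-\lambda/2)\ge\Lambda_N(L).$$

The result follows from Ville's inequality: a nonnegative supermartingale started at $1$ reaches level $a>0$ with probability at most $1/a$. $\square$

In the setting of Corollary 3.2, let $\tau\ge N$ be any random time such that $|\Gamma_\tau(\mathcal D)|\le u$ whenever $\tau<\infty$. Applying Corollary 3.3 to $\widetilde F$ and to $-\widetilde F$ gives

$$\mathsf P_x\{\tau<\infty,\ |\Gamma_\tau(F)-\pi(F)|\ge\epsilon\}\le2e^{-\Lambda_N(L)}.$$

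## REFERENCES

[1] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367, 1967.

[2] P.W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.*, 56(2):143–146, 2002.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[4] S.R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surv.*, 17:257–317, 2020.

[5] J.E. Johndrow and J.C. Mattingly. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040, 2017.

[6] O. Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098, 2026.

[7] R.R. Kallman and G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$. In *Inequalities II*, pages 187–192. Academic Press, New York, 1970.

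[8] C. Kipnis and S.R.S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 104:1–19, 1986.

[9] I. Kontoyiannis, L.A. Lastras-Montaño, and S.P. Meyn. Relative entropy and exponential deviation bounds for general Markov chains. In *Proc. IEEE Int. Symp. Inform. Theory*, pages 1563–1567, 2005.

[10] I. Kontoyiannis, L.A. Lastras-Montaño, and S.P. Meyn. Exponential bounds and stopping rules for MCMC and general Markov chains. In *Proc. VALUETOOLS*, 2006.

[11] I. Kontoyiannis and S.P. Meyn. Computable exponential bounds for screened estimation and simulation. *Ann. Appl. Probab.*, 18(4):1491–1518, 2008.

[12] S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. Springer-Verlag, London, 1993.

[13] O. Wintenberger. Exponential inequalities for unbounded functions of geometrically ergodic Markov chains. Applications to quantitative error bounds for regenerative Metropolis algorithms. arXiv:1511.01752, 2015.
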